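\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\ev}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Rcal}{\mathcal{R}}

\title{Sharp Risk Bounds for Mixtures of Experts\\ Beyond Pure Local Privacy}
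\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a mixture of $n$ experts trained on $m$ examples can overfit when its gate is restricted only by local differential privacy (LDP), with an arbitrary trade-off function. When $\ln n\ll m$ and $\ln m\ll n$, the worst-case generalization gap is the one suggested by hypothesis testing, except that $\delta$ is doubled. For $(\epsilon,\delta)$-LDP with $\delta\le1/2$, it tends to $(e^\epsilon-1+4\delta)/(e^\epsilon+1)$. The doubling disappears only after $2^{(1-o(1))n}$ examples. This gives a dichotomy: under pure LDP, $O(\ln n)$ examples suffice to approach the large-sample gap, and under every other trade-off function exponentially many are needed. We also find the optimal risk bound at each value of the empirical risk, up to a universal constant. At small empirical risk, the privacy guarantee has to be applied once for pure LDP, $\sqrt2$ times for Gaussian LDP, and twice for R\'enyi LDP.
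\end{abstract}

\section{Introduction}

A mixture of experts \citep{jacobs} uses a gate to decide which of $n$ predictors handles each input. Most of its risk bounds charge for the complexity of the class of gates \citep{azran,zhao,ghosh}, or for the information that the trained model, gate included, retains about the sample \citep{khalesi}. \citet{akretche} found a way around this. They showed that a gate satisfying $\epsilon$-local differential privacy (LDP) can be arbitrarily complex, and that the risk is then at most $e^{2\epsilon}$ times the empirical risk, plus a term that grows only logarithmically with $n$.

Their results concern pure LDP. Other notions of privacy are often a better description of a gate. Routing by the largest of several noisy scores, as in \citet{shazeer} but with a fixed noise level and bounded scores, is a Gaussian mechanism. Hierarchical routing \citep{jordan} is a composition of mechanisms, which a single $\epsilon$ describes poorly. Relaxed notions are standard in privacy \citep{mironov,dong}, and in the local model they are known to have much the same power as the pure one \citep{bun}. Is anything special about pure LDP, then, when its purpose is to make a gate generalize?

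We show that it is special. Suppose that every test of level $u$ between the routing decisions at two inputs has power at most $F(u)$. One would guess that the risk exceeds the empirical risk by at most $\tau_F=\max_u(F(u)-u)$, up to the generalization error of the experts. This is correct as the sample size $m$ tends to infinity with the experts fixed. We prove the following about smaller samples.
\begin{itemize}
\item Throughout the range $\ln n\ll m\le e^{o(n)}$, the worst-case gap tends to an explicit constant $\gamma_F$. It is obtained from the formula for $\tau_F$ by doubling every $\delta$ in the privacy profile (Theorems~\ref{thm:pb} and~\ref{thm:gap}).
\item We have $\gamma_F=\tau_F$ if and only if $F$ describes pure LDP. For every other $F$, approaching $\tau_F$ takes $2^{(1-o(1))n}$ examples, and the base $2$ is exact (Theorem~\ref{thm:dichotomy}).
\item At empirical risk $r$, the best possible risk bound is, up to a universal constant and the complexity term,
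\begin{equation}\label{eq:psi}
\psi_F(r)=\min\Bigl\{F(F(r)),\ \inf_{0<p\le1}\Bigl(F(p)+\frac{F(pr)}{p}\Bigr)\Bigr\}
\end{equation}
(Theorems~\ref{thm:pb} and~\ref{thm:small}).
\end{itemize}
\citet{akretche} compare the gate at every input with the gate at one reference input. Our main tool is a direct comparison of two random examples, by a test built from the losses of the experts on both.

\section{Preliminaries}

Examples $z=(x,y)\in\Xcal\times\Ycal$ are drawn from a distribution $\Dcal$, and $S\sim\Dcal^m$ is the training set. We write $z\sim S$ for a uniformly chosen training example. The loss $\ell$ takes values in $[0,1]$. Since $\delta$ is a privacy parameter here, failure probabilities are denoted by $\eta$.

\subsection{Mixtures of experts}

We use one-out-of-$n$ routing. A gate $\gb$ maps each $x$ to a probability vector on $[n]$, and the prediction is made by an expert $i\sim\gb(x)$. Expert $i$ is either a predictor $h_i\in\Hcal_i$ or a distribution $Q_i$ on $\Hcal_i$. Its loss $\ell_i(z)$ is $\ell(h_i(x),y)$ in the first case and $\ev_{h\sim Q_i}\ell(h(x),y)$ in the second. With $\lb=(\ell_1,\dots,\ell_n)$, the risks of the experts and of the mixture are
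\[
R_i=\ev_{z\sim\Dcal}\ell_i(z),\quad r_i=\ev_{z\sim S}\ell_i(z),\quad
R=\ev_{z\sim\Dcal}\inner{\gb(x),\lb(z)},\quad R_S=\ev_{z\sim S}\inner{\gb(x),\lb(z)}.
\]
We write $R(\gb,Q)$, $R(\gb,\hb)$, and so on, when the model needs to be named.

\subsection{Local differential privacy and its relaxations}

\begin{definition}
A \emph{power function} is a continuous, concave, nondecreasing $F\colon[0,1]\to[0,1]$ with $F(u)\ge u$ that is symmetric, meaning that $v\le F(u)$ if and only if $1-u\le F(1-v)$. A gate is \emph{$F$-LDP} if
\[
\inner{\gb(x),\phi}\le F\bigl(\inner{\gb(x'),\phi}\bigr)\quad\text{for all $x,x'\in\Xcal$ and all tests $\phi\in[0,1]^n$.}
\]
\end{definition}

This is the local form of the $f$-differential privacy of \citet{dong}, with trade-off function $f=1-F$. They show that symmetry entails no loss of generality. The usual $(\epsilon,\delta)$-LDP condition corresponds to
\begin{equation}\label{eq:epsdelta}
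F(u)=\min\bigl\{1,\ \delta+e^\epsilon u,\ 1-e^{-\epsilon}(1-\delta-u)\bigr\}.
\end{equation}
We call $F$ \emph{pure} if it has this form with $\delta=0$, or if $F\equiv1$, which is the unconstrained case $\epsilon=\infty$. We set $F(u)=1$ for $u>1$. By concavity, $F(cu)\le cF(u)$ for all $c\ge1$.

The \emph{privacy profile} of $F$ is $\delta_F(\lambda)=\max_{u\ge0}(F(u)-\lambda u)$, for $\lambda\ge1$. It is the $\delta$ that $F$ guarantees at $e^\epsilon=\lambda$. For $\theta\in(0,1]$, define
\begin{equation}\label{eq:gamma}
\gamma_{F,\theta}=\inf_{\lambda\ge1}\frac{\lambda-1+2\delta_F(\lambda)/\theta}{\lambda+1}\in[0,1],\qquad \tau_F=\gamma_{F,1},\qquad\gamma_F=\gamma_{F,1/2}.
\end{equation}
As $\theta$ grows, $\gamma_{F,\theta}$ does not increase and $\theta\gamma_{F,\theta}$ does not decrease. In particular, $\tau_F\le\gamma_F\le2\tau_F$.

\begin{lemma}\label{lem:basic}
Let $F$ be a power function.
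\begin{itemize}
\item[(a)] If $\gb$ is $F$-LDP, then $\ev\inner{\gb(x),\phi}\le F(\ev\inner{\gb(x'),\phi})$ for any jointly distributed inputs $x,x'$ and test $\phi$.
\item[(b)] If $\sum_i(g_i(x)-\lambda g_i(x'))_+\le\delta_F(\lambda)$ for all $x,x'$ and all $\lambda\ge1$, then $\gb$ is $F$-LDP.
\item[(c)] For $\gamma\in[-1,1]$, we have $\gamma\le\gamma_{F,\theta}$ if and only if $\theta\frac{1+\gamma}{2}\le F\bigl(\theta\frac{1-\gamma}{2}\bigr)$.
\item[(d)] We have $\tau_F=\max_u(F(u)-u)$ and $F\bigl(\frac{1-\tau_F}{2}\bigr)=\frac{1+\tau_F}{2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Jensen's inequality. The other parts follow from the duality between trade-off functions and privacy profiles \citep{dong}. Appendix~\ref{app} has the details.
\end{proof}

\section{PAC-Bayesian and Rademacher bounds for mixtures of experts}

We begin with two deterministic lemmas, which transfer risk bounds from the experts to the mixture. They hold for every sample, so the gate and the experts may depend on $S$ in any way.

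\begin{lemma}\label{lem:add}
Let $t_i=(R_i-r_i)_+$. Every $F$-LDP gate satisfies
\[
R\le R_S+\gamma_F+2\sup_{x}\ev_{i\sim\gb(x)}t_i .
\]
\end{lemma}
\begin{proof}
Toss a fair coin. On heads, draw $z\sim\Dcal$ and set $w_i=\ell_i(z)$ for all $i$. On tails, draw $z\sim S$ and set $w_i=1-\ell_i(z)$ for all $i$. Then
\[
\ev w_i=\frac{1+R_i-r_i}{2}\qquad\text{and}\qquad\ev\inner{\gb(x),w}=\frac{1+R-R_S}{2}.
\]
We adjust each coordinate to have mean exactly $1/2$, by setting
\[
v_i=\frac{w_i}{1+R_i-r_i}\quad\text{if }R_i\ge r_i,\qquad v_i=1-\frac{1-w_i}{1+r_i-R_i}\quad\text{otherwise.}
\]
In both cases $v_i\in[0,1]$, $\ev v_i=1/2$ and $v_i\ge w_i-t_i$. Hence $G=2\ev\inner{\gb(x),v}-1$ satisfies
\[
G\ge R-R_S-2\sup_x\ev_{i\sim\gb(x)}t_i .
\]
Now let $(x',v')$ be an independent copy of $(x,v)$, and consider the test $\phi_i=v_i(1-v_i')$. By independence,
\[
\ev\inner{\gb(x),\phi}=\frac12\ev\inner{\gb(x),v}=\frac{1+G}{4},\qquad
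\ev\inner{\gb(x'),\phi}=\frac12\ev\inner{\gb(x'),\mathbf 1-v'}=\frac{1-G}{4}.
\]
Lemma~\ref{lem:basic}(a) gives $\frac{1+G}4\le F(\frac{1-G}4)$, and so $G\le\gamma_F$ by Lemma~\ref{lem:basic}(c).
\end{proof}

The averaging over pairs is in the spirit of the bound of \citet{plotkin} in coding theory, and codes will show that it is sharp. When the empirical risk is small, a different test does better.

\begin{lemma}\label{lem:mult}
Let $c\ge1$ and $\kappa_1,\dots,\kappa_n\ge0$ be such that $R_i\le\max\{cr_i,\kappa_i\}$ for all $i$. For every $F$-LDP gate and every $x_0\in\Xcal$,
\[
R\le c\,\psi_F(R_S)+F\Bigl(\ev_{i\sim\gb(x_0)}\kappa_i\Bigr).
\]
\end{lemma}
\begin{proof}
For $I\subseteq[n]$, let $R[I]=\ev_{z\sim\Dcal}\sum_{i\in I}g_i(x)\ell_i(z)$. Lemma~\ref{lem:basic}(a), with $x'=x_0$, gives
\begin{equation}\label{eq:ref}
R[I]\le F\Bigl(\sum_{i\in I}g_i(x_0)R_i\Bigr).
\end{equation}
Let $J=\{i:R_i\le cr_i\}$. By \eqref{eq:ref}, the experts outside $J$ contribute at most $F(\ev_{i\sim\gb(x_0)}\kappa_i)$. It remains to bound $R[J]$ by $c$ times each of the expressions in \eqref{eq:psi}.

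Lemma~\ref{lem:basic}(a), with $z'\sim S$ and $\phi=\lb(z')$, gives $\sum_ig_i(x_0)r_i\le F(R_S)$. Together with \eqref{eq:ref}, this yields $R[J]\le F(cF(R_S))\le cF(F(R_S))$.

Next, fix $p\in(0,1]$ and split $J$ into $J_1=\{i\in J:r_i<p\}$ and $J_2=J\setminus J_1$. By \eqref{eq:ref}, $R[J_1]\le F(cp)\le cF(p)$. For $J_2$, draw $z\sim\Dcal$ and $z'\sim S$ independently, and let
\[
\phi_i=\mathbf 1(i\in J_2)\,\frac{p}{r_i}\,\ell_i(z)\,\ell_i(z')\in[0,1].
\]
Then $\ev\inner{\gb(x),\phi}=pR[J_2]$, while
\[
\ev\inner{\gb(x'),\phi}=p\sum_{i\in J_2}\frac{R_i}{r_i}\ev_{z'\sim S}g_i(x')\ell_i(z')\le cpR_S .
\]
Therefore $pR[J_2]\le F(cpR_S)\le cF(pR_S)$.
\end{proof}

To apply the lemmas, we recall a bound for a single expert. Here $\kl(u\Vert v)$ is the KL divergence between Bernoulli distributions with means $u$ and $v$.

\begin{theorem}[\citealp{maurer}]\label{thm:maurer}
Let $m\ge8$ and $\eta\in(0,1)$, and fix $i$ and a prior $P_i$ on $\Hcal_i$ independent of $S$. With probability at least $1-\eta$, every $Q_i$ satisfies
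$\kl(r_i\Vert R_i)\le\frac1m\bigl(\KL(Q_i\Vert P_i)+\ln\frac{2\sqrt m}{\eta}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:pb}
Let $m\ge8$ and $\eta\in(0,1)$, and fix priors $P_1,\dots,P_n$ independent of $S$. With probability at least $1-\eta$, for all $Q=(Q_1,\dots,Q_n)$, all power functions $F$, all $F$-LDP gates $\gb$ and all $c>1$,
\begin{align}
R(\gb,Q)&\le R_S(\gb,Q)+\gamma_F+\sqrt{2K/m},\label{eq:pbadd}\\
R(\gb,Q)&\le c\,\psi_F\bigl(R_S(\gb,Q)\bigr)+F\Bigl(\frac{2c^2K}{(c-1)^2m}\Bigr),\label{eq:pbmult}
\end{align}
where $K=\sup_x\ev_{i\sim\gb(x)}\KL(Q_i\Vert P_i)+\ln(2n\sqrt m/\eta)$.
\end{theorem}
\begin{proof}
Let $k_i=\frac1m(\KL(Q_i\Vert P_i)+\ln(2n\sqrt m/\eta))$. By Theorem~\ref{thm:maurer} and a union bound, with probability at least $1-\eta$ we have $\kl(r_i\Vert R_i)\le k_i$ for all $i$ and all $Q_i$. Pinsker's inequality gives $t_i\le\sqrt{k_i/2}$, so \eqref{eq:pbadd} follows from Lemma~\ref{lem:add} and the concavity of the square root.

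If $R_i>cr_i$, the standard inequality $\kl(u\Vert v)\ge(v-u)^2/(2v)$ for $u<v$ gives $k_i\ge(1-1/c)^2R_i/2$. So Lemma~\ref{lem:mult} applies with $\kappa_i=2c^2k_i/(c-1)^2$, which proves \eqref{eq:pbmult}.
\end{proof}

Other bounds on the experts transfer in the same way. Let $\Rcal(\ell\circ\Hcal_i)$ be the expectation of $\sup_{h\in\Hcal_i}\frac1m\sum_j\sigma_j\ell(h(x_j),y_j)$ over $S$ and independent uniform signs $\sigma_j$.

\begin{theorem}\label{thm:rad}
With probability at least $1-\eta$, for all $\hb\in\Hcal_1\times\dots\times\Hcal_n$, all power functions $F$ and all $F$-LDP gates $\gb$,
\[
R(\gb,\hb)\le R_S(\gb,\hb)+\gamma_F+4\sup_x\ev_{i\sim\gb(x)}\Rcal(\ell\circ\Hcal_i)+\sqrt{\frac{2\ln(n/\eta)}{m}} .
\]
\end{theorem}
\begin{proof}
For each $i$, with probability at least $1-\eta/n$, every $h_i\in\Hcal_i$ satisfies $R_i-r_i\le2\Rcal(\ell\circ\Hcal_i)+\sqrt{\ln(n/\eta)/(2m)}$ \citep[Theorem 3.3]{mohri}. Take a union bound and apply Lemma~\ref{lem:add}.
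\end{proof}

\subsection{Comparison with other bounds}

The closest results are those of \citet{akretche}, from whom we take the model and the plan of transferring bounds from the experts by a deterministic lemma. Their argument moves from the test input to a reference input, and from there to the training inputs. For a general $F$ it gives the term $F(F(r))$ in \eqref{eq:psi}. Converting the gate to a pure one also doubles $\epsilon$ \citep[Lemma 3.7]{feldman}. The gain in our bounds comes from the two tests on pairs of examples.

There is a gain for pure LDP too. Letting $p\to0$ shows that $\psi_F(r)\le e^\epsilon r$, so the factor $e^{2\epsilon}$ becomes $ce^\epsilon$ in \eqref{eq:pbmult}. In \eqref{eq:pbadd} we have $\gamma_F=\tanh(\epsilon/2)$, and the complexity term is no longer multiplied by $e^\epsilon$. In exchange, that term averages over the experts at the worst input instead of an input of our choice.

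\citet{kulynych} prove that the expected risk is at most $F$ of the expected empirical risk when the \emph{learning algorithm} is private with power function $F$. The gap is then at most $\tau_F$. In our setting the learning algorithm is unrestricted, and the gate may memorize the sample. The next section shows that the analogous statement is false here unless $F$ is pure or $m$ is exponential in $n$.

\section{Lower bounds for mixtures of experts}

Our lower bounds hold even when the experts are fixed in advance. Define
\[
\Gamma_F(n,m)=\sup_{\Xcal,\Dcal,\hb}\ \ev_{S\sim\Dcal^m}\ \sup_{\gb\text{ is $F$-LDP}}\bigl(R(\gb,\hb)-R_S(\gb,\hb)\bigr),
\]
where the outer supremum is over binary classification problems with the $0$-$1$ loss and $n$ fixed classifiers. We take $\Xcal$ finite to avoid questions of measurability. Since a gate can ignore an expert, $\Gamma_F$ is nondecreasing in $n$.

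The main lower bounds share one construction. Given a family $\Bcal$ of nonempty proper subsets of $[n]$, let the input be a uniformly random $B\in\Bcal$, let the label be $+1$, and let expert $i$ predict $-1$ exactly when $i\in B$. If sets are written as sign vectors, these experts are linear classifiers. Given $a,b\in[0,1]$ and a sample $S$, set $a_B=a$ if $B$ occurs in $S$, and $a_B=b$ otherwise. The \emph{$(a,b)$-gate} spreads mass $a_B$ uniformly over $B$ and mass $1-a_B$ uniformly over $[n]\setminus B$. Its expected loss at $B$ is $a_B$. For $a\le b$, every sample therefore gives
\begin{equation}\label{eq:abgate}
R_S=a\qquad\text{and}\qquad R\ge b-(b-a)\,m/|\Bcal| .
\end{equation}
Randomizers of this shape are familiar from Hadamard response \citep{acharya}. We choose $\Bcal$ by the greedy argument of \citet{gilbert}. Let $H$ denote the binary entropy in bits.

\begin{lemma}\label{lem:code}
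For even $n\ge2$ and $\theta\in(1/2,1)$,
\[
\Gamma_F(n,m)\ge\gamma_{F,\theta}\bigl(1-2mn\,2^{-n(1-H(\theta))}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\Bcal$ be a maximal family of sets of size $n/2$ whose distinct members satisfy $(1-\theta)n\le|B\triangle B'|\le\theta n$. By maximality, every set of size $n/2$ is within Hamming distance $(1-\theta)n$ of a member or of the complement of a member. A ball of that radius contains at most $2^{nH(\theta)}$ sets, and $\binom{n}{n/2}\ge2^n/n$. Hence $|\Bcal|\ge2^{n(1-H(\theta))}/(2n)$.

Let $\gamma=\gamma_{F,\theta}$ and use the $(\frac{1-\gamma}2,\frac{1+\gamma}2)$-gate. At input $B$, it gives probability $(1+\gamma)/n$ to each element of a set $W_B$, which is $B$ or its complement, and $(1-\gamma)/n$ to each other element. Our distance condition is unchanged by taking complements. So $W_B\setminus W_{B'}$ and $W_{B'}\setminus W_B$ have the same size, which is at most $\theta n/2$. For $\lambda\ge1$, it follows that
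\[
\sum_i\bigl(g_i(B)-\lambda g_i(B')\bigr)_+\le\frac\theta2\bigl(1+\gamma-\lambda(1-\gamma)\bigr)_+\le\delta_F(\lambda),
\]
where the last step is \eqref{eq:gamma}. The gate is $F$-LDP by Lemma~\ref{lem:basic}(b), and \eqref{eq:abgate} concludes the proof.
\end{proof}

\begin{theorem}\label{thm:gap}
For every power function $F$, every $n\ge2$ and every $m\ge1$,
\begin{align}
\gamma_F\Bigl(1-5\sqrt{\tfrac{\ln(mn)}{n}}\Bigr)\le\Gamma_F(n,m)&\le\gamma_F+\sqrt{\tfrac{2\ln(n+1)}{m}},\label{eq:mid}\\
\tau_F\le\Gamma_F(n,m)&\le\tau_F+\tfrac12\sqrt{2^n/m}.\label{eq:large}
\end{align}
Thus $\Gamma_F(n,m)\to\gamma_F$ if $n\to\infty$ with $\ln n=o(m)$ and $\ln m=o(n)$, whereas $\Gamma_F(n,m)\to\tau_F$ if $m/2^n\to\infty$.
\end{theorem}
\begin{proof}
Each $R_i-r_i$ is centered and sub-Gaussian with variance proxy $1/(4m)$. The maximal inequality, applied to these $n$ variables and the constant $0$, gives $\ev\max_it_i\le\sqrt{\ln(n+1)/(2m)}$. The upper bound in \eqref{eq:mid} now follows from Lemma~\ref{lem:add}.

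For the lower bound, let $k=2\lfloor n/2\rfloor\ge2n/3$ and $s=\sqrt{\ln(2mk^2)/(2k)}$. Then $1/k\le s\le\frac32\sqrt{\ln(mn)/n}$. We may assume $s<1/3$, as the claim is otherwise trivial. Take $\theta=1/2+s$. We have $\gamma_{F,\theta}\ge\gamma_F/(2\theta)$, and Pinsker's inequality gives $2^{-k(1-H(\theta))}\le e^{-2s^2k}=1/(2mk^2)$. By Lemma~\ref{lem:code},
\[
\Gamma_F(n,m)\ge\Gamma_F(k,m)\ge\gamma_F\,\frac{1-1/k}{1+2s}\ge\gamma_F(1-3s).
\]

For the upper bound in \eqref{eq:large}, let $\pi$ and $\hat\pi$ be the laws of $\lb(z)\in\{0,1\}^n$ under $\Dcal$ and under $S$, and let $T$ be their total variation distance. Couple $z\sim\Dcal$ and $z'\sim S$ so that $\lb(z)=\lb(z')$ with probability $1-T$. On this event, $\inner{\gb(x),\lb(z)}-\inner{\gb(x'),\lb(z')}\le\tau_F$ by Lemma~\ref{lem:basic}(d). Hence $R-R_S\le\tau_F+T$ for every $F$-LDP gate, and
\[
\ev T\le\frac12\sum_{\omega\in\{0,1\}^n}\sqrt{\pi(\omega)/m}\le\frac12\sqrt{2^n/m}.
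\]

Finally, take $N$ equally likely inputs, one expert that is always right and one that is always wrong. Route to the latter with probability $(1-\tau_F)/2$ on the sample and $(1+\tau_F)/2$ elsewhere. This gate is $F$-LDP by \eqref{eq:gamma} and Lemma~\ref{lem:basic}(b), and its gap is at least $\tau_F(1-m/N)$. Let $N\to\infty$.
\end{proof}

For fixed experts, all the KL divergences and Rademacher complexities vanish. So, for every $F$, the constant $\gamma_F$ in Theorems~\ref{thm:pb} and~\ref{thm:rad} cannot be lowered. This remains true if their complexity terms are multiplied by any polynomial in $n$.

\subsection{The need for pure privacy}

How many examples does it take to approach the large-sample gap? For $\xi>0$, let $m_F(n,\xi)$ be the least $m_0$ such that $\Gamma_F(n,m)\le\tau_F+\xi$ for all $m\ge m_0$. The answer is at most logarithmic in $n$ or else exponential, with nothing in between.

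\begin{theorem}\label{thm:dichotomy}
Let $F$ be a power function.
\begin{itemize}
\item[(a)] If $F$ is pure, then $\gamma_F=\tau_F$ and $m_F(n,\xi)\le\lceil2\ln(n+1)/\xi^2\rceil$ for all $\xi>0$.
\item[(b)] Otherwise $\gamma_F>\tau_F$, and for every $\rho\in(0,1)$ there is a $\xi>0$ such that $m_F(n,\xi)\ge2^{\rho n}$ for all large $n$.
\end{itemize}
In both cases, $m_F(n,\xi)\le\lceil2^n/(4\xi^2)\rceil$ for all $\xi>0$.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq:large}. If $F\equiv1$, then $\gamma_F=\tau_F=1$. If $F$ is pure with $\epsilon<\infty$, then $F(u)\le e^\epsilon u$, with equality on $[0,1/(1+e^\epsilon)]$. Lemma~\ref{lem:basic}(c) then gives $\gamma_{F,\theta}=\tanh(\epsilon/2)$ for every $\theta$. So (a) follows from \eqref{eq:mid}.

We next show that $F$ is pure whenever $\gamma_{F,\theta}=\tau_F$ for some $\theta<1$. Let $u_0=(1-\tau_F)/2$ and $v_0=1-u_0$, so that $F(u_0)=v_0$. If $u_0=0$, then $F\equiv1$. Suppose that $u_0>0$. If $F(\theta u_0)>\theta v_0$, then continuity and Lemma~\ref{lem:basic}(c) would give $\gamma_{F,\theta}>\tau_F$. Therefore
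\[
\theta v_0\ge F(\theta u_0)\ge\theta v_0+(1-\theta)F(0).
\]
It follows that $F(0)=0$ and that $F$ meets its chord over $[0,u_0]$ at an interior point. By concavity, $F(u)=e^\epsilon u$ on $[0,u_0]$, where $e^\epsilon=v_0/u_0$. For $u\ge u_0$ and $v\ge v_0$, symmetry shows that $v\le F(u)$ if and only if $1-u\le e^\epsilon(1-v)$. Thus $F(u)=1-e^{-\epsilon}(1-u)$ on $[u_0,1]$, and $F$ is pure.

Now suppose that $F$ is not pure, so that $\gamma_{F,\theta}>\tau_F$ for all $\theta<1$. Given $\rho$, choose $\theta\in(1/2,1)$ with $1-H(\theta)>\rho$, and let $\xi=(\gamma_{F,\theta}-\tau_F)/2$. Lemma~\ref{lem:code}, applied with $2\lfloor n/2\rfloor$ experts, gives $\Gamma_F(n,\lceil2^{\rho n}\rceil)\ge\gamma_{F,\theta}-o(1)$. This exceeds $\tau_F+\xi$ for large $n$.
\end{proof}

\subsection{Optimality at every empirical risk}

As $K/m\to0$ and then $c\to1$, the bound \eqref{eq:pbmult} at empirical risk $r$ tends to $\psi_F(r)+F(0)$, which is at most $2\psi_F(r)$. We show that this is optimal up to a universal constant. There is nothing to prove if $\psi_F(r)\le40r$, since a constant gate can have $R=R_S=r$.

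\begin{theorem}\label{thm:small}
Let $F$ be a power function and let $r\in[0,1]$ satisfy $\psi_F(r)>40r$. There is a $\rho>0$ with the following property. For all large $n$, there is a problem with $n$ fixed experts in which every sample of size $m\le e^{\rho n}$ admits an $F$-LDP gate with
\[
R_S=r\qquad\text{and}\qquad R\ge\psi_F(r)/41 .
\]
\end{theorem}
\begin{proof}
We use an $(r,b)$-gate on sets of size $pn$ with small pairwise intersections, where $p$ roughly balances the two summands in \eqref{eq:psi}. The full argument is in Appendix~\ref{app}.
\end{proof}

\section{Examples and results}

We now evaluate the bounds for the usual notions of privacy. Table~\ref{tab} compares the resulting gaps.

\paragraph{Approximate LDP.} At a point $(u,v)$ with $u+v\le1$, the constraint $v\le\delta+e^\epsilon u$ implies the other constraints in \eqref{eq:epsdelta}. Lemma~\ref{lem:basic}(c) therefore gives
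\[
\tau_F=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1},\qquad\gamma_F=\min\Bigl\{1,\frac{e^\epsilon-1+4\delta}{e^\epsilon+1}\Bigr\}.
\]
For instance, a $(0,1/2)$-LDP gate can have empirical risk $0$ and true risk close to $1$ while every expert generalizes. To see this, take $\theta$ close to $1/2$ in Lemma~\ref{lem:code}, which gives a gap close to $1$ and hence an empirical risk that is $0$ up to an arbitrarily small error.

\paragraph{Gaussian LDP.} Let $F(u)=\Phi(\Phi^{-1}(u)+\mu)$, where $\mu>0$ and $\Phi$ is the standard normal distribution function. This covers any gate that adds independent $N(0,\sigma^2)$ noise to the coordinates of a score vector, whose range has Euclidean diameter at most $\sigma\mu$, and selects the largest \citep{dong}. Here $\tau_F=2\Phi(\mu/2)-1$, and $\gamma_F$ is the solution of
\[
\Phi^{-1}\Bigl(\frac{1+\gamma}{4}\Bigr)-\Phi^{-1}\Bigl(\frac{1-\gamma}{4}\Bigr)=\mu .
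\]
For small risks, let $L(u)=\ln(F(u)/u)$. This function is nonincreasing, and the Gaussian tail estimate gives $L(u)\sim\mu\sqrt{2\ln(1/u)}$ as $u\to0$. Taking $p=r$ in \eqref{eq:psi} shows that $\psi_F(r)\le2re^{L(r^2)}$. Conversely, let $q=F(F(r))$, so that $q=re^{(2+o(1))L(r)}=r^{1-o(1)}$. If $p\ge q$, then $F(p)\ge q$. If $p<q$, then $F(pr)/p\ge re^{L(qr)}$. Both $L(r^2)$ and $L(qr)$ are asymptotic to $\sqrt2L(r)$, and so
\[
\ln\frac{\psi_F(r)}{r}\sim\sqrt2\,\mu\,\sqrt{2\ln(1/r)}\qquad\text{as }r\to0 .
\]
The effective parameter is $\sqrt2\mu$, strictly between the $\mu$ of one application of privacy and the $2\mu$ of the reference-input argument.

\begin{table}[ht]
\centering
\caption{Generalization gaps, to first order as the privacy parameter tends to $0$. The last column is $\max_u(F(F(u))-u)$, the bound given by passing through a reference input.}\label{tab}
\medskip
\begin{tabular}{lccc}
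\toprule
Gate & $m\gg2^n$ (exact) & $\ln n\ll m\le e^{o(n)}$ (exact) & Reference input\\
\midrule
$\epsilon$-LDP & $\epsilon/2$ & $\epsilon/2$ & $\epsilon$\\
$\mu$-Gaussian LDP & $0.399\mu$ & $0.636\mu$ & $0.798\mu$\\
$(0,\delta)$-LDP & $\delta$ & $2\delta$ & $2\delta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Divergence constraints.} A bound on a divergence is in general not equivalent to any $F$-LDP condition, but the same doubling occurs. Let $D$ be a Csisz\'ar $f$-divergence, and set
\[
d(\gamma)=D\bigl(\Ber(\tfrac{1+\gamma}2)\,\Vert\,\Ber(\tfrac{1-\gamma}2)\bigr),\qquad\tau(\Delta)=\max\{\gamma\in[0,1]:d(\gamma)\le\Delta\}.
\]
One constraint of this kind is $(\alpha,\epsilon)$-R\'enyi LDP, for $\alpha>1$, which requires $\sum_ig_i(x)^\alpha g_i(x')^{1-\alpha}\le e^{(\alpha-1)\epsilon}$ for all $x,x'$.

\begin{theorem}\label{thm:div}
\begin{itemize}
\item[(a)] For the class of gates with $D(\gb(x)\Vert\gb(x'))\le\Delta$ for all $x,x'$, Lemma~\ref{lem:add} and Theorem~\ref{thm:gap} hold with $\tau(\Delta)$ in place of $\tau_F$ and $\tau(2\Delta)$ in place of $\gamma_F$.
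\item[(b)] Fix $\alpha>1$ and $\epsilon>0$, and let $\beta=1-1/\alpha$. For $(\alpha,\epsilon)$-R\'enyi LDP gates, \eqref{eq:pbmult} holds with $F(u)\le(e^\epsilon u)^\beta$ and $\psi_F(r)=O(r^{\beta^2})$. Conversely, there is an $A>0$ such that, for every sufficiently small $r>0$, the conclusion of Theorem~\ref{thm:small} holds for these gates with $R\ge Ar^{\beta^2}/2$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

One application of R\'enyi privacy turns $r$ into order $r^\beta$, and two turn it into order $r^{\beta^2}$. For this notion, the two steps of \citet{akretche} are thus both necessary.

\section{Conclusion}

We have found the exact worst-case generalization gap of mixtures of experts with locally private gates, for every trade-off function, and the optimal bound at each empirical risk up to a universal constant. Every such notion admits bounds that are logarithmic in the number of experts, at the cost of doubling its privacy profile. Pure LDP is the only one for which this leaves the gap unchanged, which gives a reason to prefer the condition chosen by \citet{akretche}.

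Our lower bounds concern guarantees that use nothing about the gate except its privacy. A particular mechanism, such as noisy top-one routing, or a particular training algorithm may do better. We also have not determined the exact gap when $m=2^{\rho n}$ with $0<\rho<1$. Lemma~\ref{lem:code} and Theorem~\ref{thm:gap} place it asymptotically between $\gamma_{F,\theta}$ and $\gamma_F$, where $\theta>1/2$ solves $1-H(\theta)=\rho$.

\appendix
\section{Proofs and auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}(b)--(d)]
The set $\mathcal A=\{(u,v)\in[0,1]^2:v\le F(u)\}$ is compact, convex and invariant under the reflection $(u,v)\mapsto(1-v,1-u)$. We claim that a point $(u,v)\in[0,1]^2$ lies in $\mathcal A$ if and only if
\begin{equation}\label{eq:dual}
v-\lambda u\le\delta_F(\lambda)\quad\text{and}\quad(1-u)-\lambda(1-v)\le\delta_F(\lambda)\qquad\text{for all }\lambda\ge1 .
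\end{equation}
Necessity follows from the definition of $\delta_F$ and the invariance. For sufficiency, suppose that $v>F(u)$. Since $F$ is continuous, concave and nondecreasing, there is a slope $s>0$ with $v-su>\max_{(u',v')\in\mathcal A}(v'-su')$. If $s\ge1$, the first inequality in \eqref{eq:dual} fails at $\lambda=s$. If $s<1$, dividing by $s$ and reflecting shows that the second fails at $\lambda=1/s$.

For (b), let $v=\inner{\gb(x),\phi}$ and $u=\inner{\gb(x'),\phi}$. The hypothesis for $(x,x')$, tested against $\phi$, gives the first inequality in \eqref{eq:dual}. The hypothesis for $(x',x)$, tested against $\mathbf 1-\phi$, gives the second.

For (c), let $(u,v)=(\theta\frac{1-\gamma}2,\theta\frac{1+\gamma}2)$. The first left-hand side in \eqref{eq:dual} exceeds the second by $(\lambda-1)(1-u-v)\ge0$, so only the first inequality matters. It rearranges to $\gamma\le(\lambda-1+2\delta_F(\lambda)/\theta)/(\lambda+1)$.

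For (d), let $M=\delta_F(1)$, attained at some $u\in[0,1]$. Taking $\lambda=1$ in \eqref{eq:gamma} gives $\tau_F\le M$. The midpoint of $(u,F(u))$ and its reflection is $(\frac{1-M}2,\frac{1+M}2)$, and it lies in $\mathcal A$. Hence $M\le\tau_F$ by (c). This also shows that $F(\frac{1-M}2)\ge\frac{1+M}2$, and the reverse inequality holds by the definition of $M$.
\end{proof}

The two remaining lower bounds use the following family.

\begin{lemma}\label{lem:sparse}
Let $p\in(0,1/2]$, with $pn$ an integer. There is a family $\Bcal$ of at least $e^{2p^3n}$ subsets of $[n]$, each of size $pn$, such that for $0\le r\le b\le1/2$, any sample and any distinct $B,B'\in\Bcal$, the $(r,b)$-gate obeys these bounds:
\[
\begin{array}{lccc}
\toprule
\text{Set of experts} & \text{Size at most} & ng_i(B)\text{ at most} & ng_i(B')\text{ at least}\\
\midrule
B\cap B' & 2p^2n & b/p & r/p\\
B\setminus B' & pn & b/p & 1/2\\
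B'\setminus B & pn & 2 & r/p\\
{[n]}\setminus(B\cup B') & (1-p)n & 1/(1-p) & (1-b)/(1-p)\\
\bottomrule
\end{array}
\]
\end{lemma}
\begin{proof}
Take a maximal family of sets of size $pn$ whose pairwise intersections are smaller than $2p^2n$. Every set of size $pn$ meets some member in at least $2p^2n$ points. By the inequality of \citet{hoeffding} for sampling without replacement, a uniformly random set of size $pn$ does this for a given member with probability at most $e^{-2p^3n}$. This bounds $|\Bcal|$ from below. The last two columns follow from $r\le a_B,a_{B'}\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Write $\psi=\psi_F(r)>0$. We first find a $p_0>0$ such that
\begin{equation}\label{eq:pzero}
p_0\le\min\{F(r),\psi/2\},\qquad F(p_0)\ge\psi/2,\qquad F(pr)/p\ge\psi/2\quad\text{for all }p\in(0,p_0].
\end{equation}
If $F(0)\ge\psi/2$, then $p_0=\psi/2$ works. Otherwise choose $p_0>0$ with $F(p_0)=\psi/2$. Then $p_0\le F(p_0)=\psi/2$, and $p_0\le F(r)$ because $F(F(r))\ge\psi>F(p_0)$. For $p\le p_0$, the definition \eqref{eq:psi} gives $F(pr)/p\ge\psi-F(p)\ge\psi/2$.

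For large $n$, choose $p\in[p_0/10,p_0/8]$ with $pn$ an integer, and let $b=\psi/40>r$. We have
\begin{equation}\label{eq:four}
8pb\le F(pr),\qquad4b\le F(2p),\qquad8p\le F(r),\qquad5b\le\tau_F .
\end{equation}
The first and third inequalities come directly from \eqref{eq:pzero}. The second holds because $F(2p)\ge F(p_0)/5\ge\psi/10$. The fourth holds because $40b\le F(F(r))\le r+2\tau_F\le b+2\tau_F$.

Use the $(r,b)$-gate on the family of Lemma~\ref{lem:sparse}, and fix $B\ne B'$ and $\lambda\ge1$. The four sets in that lemma contribute to $\sum_i(g_i(B)-\lambda g_i(B'))_+$ at most
\[
(2pb-2\lambda pr)_+,\qquad(b-\lambda p/2)_+,\qquad(2p-\lambda r)_+,\qquad(1-\lambda(1-b))_+ .
\]
By \eqref{eq:four}, the first three are at most $\frac14(F(u)-\lambda u)_+\le\frac14\delta_F(\lambda)$, with $u=pr$, $u=2p$ and $u=r$ respectively. The fourth is at most $b$, and it vanishes unless $\lambda\le1+2b$. In that case, Lemma~\ref{lem:basic}(d) gives
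\[
\delta_F(\lambda)\ge\frac{1+\tau_F}2-\lambda\,\frac{1-\tau_F}2\ge\tau_F-\frac{\lambda-1}2\ge\tau_F-b\ge4b .
\]
So the sum is at most $\delta_F(\lambda)$, and the gate is $F$-LDP by Lemma~\ref{lem:basic}(b).

Let $\rho=(p_0/10)^3$. If $m\le e^{\rho n}$, then $m/|\Bcal|\le e^{-\rho n}\le1/41$ for large $n$. Now \eqref{eq:abgate} gives $R_S=r$ and $R\ge40b/41=\psi/41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
(a) We use the data processing inequality and the joint convexity of $D$. The latter makes $d$ convex, with $d\ge0$ and $d(0)=0$. Hence $\tau(\Delta/\theta)\ge\tau(2\Delta)/(2\theta)$ for $\theta\ge1/2$. We check each place where privacy was used.

In Lemma~\ref{lem:add}, map expert $i$ to one of three outcomes, with probabilities $v_i(1-v_i')$, $v_i'(1-v_i)$ and the remainder. After averaging, the images of $\gb(x)$ and $\gb(x')$ are
\[
\Bigl(\frac{1+G}4,\frac{1-G}4,\frac12\Bigr)\qquad\text{and}\qquad\Bigl(\frac{1-G}4,\frac{1+G}4,\frac12\Bigr).
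\]
Their divergence equals $d(|G|)/2$ and is at most $\Delta$, so $G\le\tau(2\Delta)$.

The gate of Lemma~\ref{lem:code} has $D(\gb(B)\Vert\gb(B'))=d(\gamma)\,|W_B\triangle W_{B'}|/n\le\theta d(\gamma)$. That lemma therefore holds with $\tau(\Delta/\theta)$ in place of $\gamma_{F,\theta}$. The two-expert gate in Theorem~\ref{thm:gap} has divergence at most $d(\tau(\Delta))\le\Delta$.

Finally, let $v=\inner{\gb(x),\phi}$ and $u=\inner{\gb(x'),\phi}$, with $v\ge u$. Both $D(\Ber(v)\Vert\Ber(u))$ and $D(\Ber(1-u)\Vert\Ber(1-v))$ are at most $\Delta$. Averaging the two pairs gives $d(v-u)\le\Delta$. So $v-u\le\tau(\Delta)$, which is what the upper bound in \eqref{eq:large} needs.

(b) H\"older's inequality gives $\inner{\gb(x),\phi}\le(e^\epsilon\inner{\gb(x'),\phi})^\beta$ for every test $\phi$ \citep{mironov}. The proof of \eqref{eq:pbmult} does not use the symmetry of $F$, so it applies with $F(u)=\min\{1,(e^\epsilon u)^\beta\}$. For this function, $\psi_F(r)\le F(F(r))=O(r^{\beta^2})$.

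For the converse, let $A\in(0,1/2]$ and $b=Ar^{\beta^2}$, with $r$ small enough that $r\le b$. For large $n$, choose $p\in[Ar^\beta/2,Ar^\beta]$ with $pn$ an integer, and use the $(r,b)$-gate of Lemma~\ref{lem:sparse}. Summing over its four sets and using $\alpha\beta=\alpha-1$, we find for $B\ne B'$ that
\begin{align*}
\sum_ig_i(B)^\alpha g_i(B')^{1-\alpha}
&\le2pb^\alpha r^{1-\alpha}+b^\alpha(2/p)^{\alpha-1}+(2p)^\alpha r^{1-\alpha}+(1-b)^{1-\alpha}\\
&\le2A^{1+\alpha}+4^{\alpha-1}A+(2A)^\alpha+(1-A)^{1-\alpha}.
\end{align*}
The last expression tends to $1$ as $A\to0$. It is therefore at most $e^{(\alpha-1)\epsilon}$ for some $A$ depending only on $\alpha$ and $\epsilon$. With $\rho=(Ar^\beta/2)^3$, $m\le e^{\rho n}$ and $n$ large, \eqref{eq:abgate} gives $R_S=r$ and $R\ge b/2$.
\end{proof}

\end{document}
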